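\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\te}{\hat{\boldsymbol\theta}}
\newcommand{\Reg}{\mathbf{Reg}}

\title{Distributed Tracking of a Moving Target:\\
A Direct Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network track a moving target from partial, noisy measurements.
Shahrampour, Rakhlin and Jadbabaie bounded the dynamic regret of a
consensus+innovation estimator by a noise term plus a multiple of the target's
path-length. We give a simpler proof of their theorem. We write the error as a
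sum of delayed inputs and expand its square. Noise survives only where the two
delays agree, and one use of the Cauchy--Schwarz inequality bounds all the other
terms. The proof needs no recursive inequality, no auxiliary weight and no
separate analysis of the noiseless system. It also gives the best possible
constants, which improves the original noise term.
\end{abstract}

\section{Introduction}
In distributed estimation, each agent measures only part of an unknown parameter
and relies on its neighbors for the rest. A standard method, known as
\emph{consensus+innovation}, has each agent average the nearby estimates and
correct the result with its own measurement \cite{kar}.

When the parameter moves and no model of its motion is available, online learning
offers a way to judge such a method. The \emph{dynamic regret} compares the loss
of the estimates with that of a moving benchmark, and one seeks to bound it by
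the amount of movement \cite{zinkevich}. Shahrampour, Rakhlin and Jadbabaie
\cite[Theorem 1]{srj} proved a bound of this kind for consensus+innovation, valid
for every trajectory and every horizon.

Our contribution is a simpler proof of that theorem. The estimation error is the
output of a linear system that contracts by a factor $q<1$. Its square is
therefore a sum over pairs of delays $(k,l)$. We fix the pair and \emph{sum over
time first}. A delay cannot increase the path-length, so the pair contributes at
most
\[
q^{k+l}\big(\text{total movement}\;+\;\text{total noise if }k=l\big).
\]
Adding these contributions proves the theorem. The movement is multiplied by
$\sum_{k,l}q^{k+l}=1/(1-q)^2$, and the noise by $\sum_k q^{2k}=1/(1-q^2)$.

\subsection*{Related Work}
We know of two earlier routes to the bound. The first, taken in \cite{srj},
derives a one-step inequality for the mean-square error. That inequality contains
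a cross term between the movement and the error being estimated. The term is
split by a weighted AM--GM inequality with a parameter $\beta$. The result is
then rearranged and telescoped, and $\beta$ is tuned. Vlaski et al.\
\cite{vlaski} perform the same split more briefly for general mean-square
contractions, using Jensen's inequality with the weight chosen in advance. Both
arguments give the noise factor $1/(1-q)$. Cutler et al.\ \cite{cutler} obtain
related bounds for proximal stochastic gradient methods.

The second route appears in recent work of Khodadadian
\cite[Theorem 3]{khodadadian} on drifting affine fixed points. It separates the
error into a deterministic part and a part driven by noise. The former is handled
by a lemma on noiseless tracking, and the latter by a covariance estimate. This
gives the same two factors as we obtain, so we claim no novelty for the improved
constant. The view of tracking error as lag plus noise goes back at least to
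Widrow et al.\ \cite{widrow}.

Our argument estimates only products of \emph{inputs}, whose moments are given by
the model. The cross term of the first route never arises, and neither do the
steps that deal with it. The two error processes and the tracking lemma of the
second route are also unnecessary. We note that \cite{vlaski,khodadadian} treat
more general models than the one considered here.

The tools we use are classical. Unrolled recursions with geometrically weighted
cross terms occur, for instance, in the analysis of decentralized stochastic
gradient descent by Lian et al.\ \cite{lian}. A double geometric sum is also used
in \cite{khodadadian} to compute the variance in a scalar example with a fixed
target. The point of this paper is that one such sum proves the entire
path-length bound.

\subsection*{Organization}
Section~\ref{sec:form} recalls the model of \cite{srj}. Section~\ref{sec:main}
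states the theorem and discusses its constants, its hypotheses and the step size.
Section~\ref{sec:concl} concludes. The complete proof is in
Section~\ref{sec:proofs} and relies on none of the cited results.

\section{Problem Formulation}\label{sec:form}

\subsection{Nomenclature}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$ & The integers from $1$ to $n$\\ \hline
$\langle x,y\rangle$ & Euclidean inner product\\ \hline
$\|\cdot\|$ & Euclidean norm, or its operator norm\\ \hline
$I_d$ & Identity on $\R^d$\\ \hline
$\otimes$ & Kronecker product\\ \hline
$\lambda_{\min}(A)$ & Least eigenvalue of a symmetric $A$\\ \hline
\end{tabular}
\end{center}
Bold letters denote random vectors. We call $\mathbf{x}$ and $\mathbf{z}$
\emph{uncorrelated} if their cross-covariance matrix is zero. In that case
$\E\langle A\mathbf{x},B\mathbf{z}\rangle=\langle A\,\E\mathbf{x},
B\,\E\mathbf{z}\rangle$ for all fixed matrices $A,B$ of compatible sizes.

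\subsection{Observation Model and Regret Definition}
The target is an arbitrary deterministic sequence
$\theta_0,\dots,\theta_T\in\R^d$, with \emph{path-length}
\[
C_T:=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2 .
\]
At time $t\ge0$, agent $i\in[n]$ measures
\[
\y_{i,t}=H_i\theta_t+\w_{i,t},\qquad H_i\in\R^{m_i\times d}.
\]
The noise vectors are independent, with mean zero and $\E\|\w_{i,t}\|^2=W_i$. The
only consequence of independence that we use is that noise vectors at different
times are uncorrelated.

\begin{assumption}\label{A1}
The matrix $\sum_{i=1}^nH_i^\top H_i$ is invertible.
\end{assumption}

The network loss is $\ell_t(\theta):=\sum_{i}\E\|\y_{i,t}-H_i\theta\|^2$, where
the expectation also covers the argument when it is random. If $\te_{j,t}$ is the
estimate of agent $j$ at time $t$, the regret is
\[
\Reg_T:=\frac1{nT}\sum_{t=1}^T\sum_{j=1}^n
\Big(\ell_t(\te_{j,t})-\ell_t(\theta_t)\Big).
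\]

\subsection{Network Model and Estimation Update}
The communication weights form an $n\times n$ stochastic matrix $P$.

\begin{assumption}\label{A2}
$P$ is symmetric, irreducible and aperiodic.
\end{assumption}

Given a step size $\alpha$, the agents compute, for $t\ge1$,
\begin{equation}\label{update}
\te_{i,t}=\sum_{j=1}^n[P]_{ij}\te_{j,t-1}
+\alpha H_i^\top\big(\y_{i,t-1}-H_i\te_{i,t-1}\big).
\end{equation}
Let $D$ be block diagonal with blocks $H_i^\top H_i$, and put
\begin{align*}
Q&:=P\otimes I_d-\alpha D, & q&:=\|Q\|,\\
h&:=\sum_{i=1}^n\|H_i\|^2, & \sigma^2&:=\alpha^2\sum_{i=1}^n\|H_i\|^2W_i .
\end{align*}
We assume throughout that
\begin{equation}\label{standing}
q<1\qquad\text{and}\qquad\te_{i,0}=\theta_0\ \text{ for all }i\in[n].
\end{equation}
In \cite{srj} these two conditions appear in the proof of the theorem rather than
in its statement. Section~\ref{sec:bound} shows that the theorem needs both.

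\section{Main Results}\label{sec:main}

\subsection{Error Process}
Define the error and the input of agent $i$ by
\begin{align}
\e_{i,t}&:=\te_{i,t}-\theta_t &&(t\ge0),\nonumber\\
\uu_{i,t}&:=\theta_{t-1}-\theta_t+\alpha H_i^\top\w_{i,t-1} &&(t\ge1).
\label{input}
\end{align}
Stack them over $i$ to form $\e_t,\uu_t\in\R^{nd}$, and set $\uu_t:=0$ for
$t\le0$. Inputs at different times are uncorrelated. The following bookkeeping
corresponds to Lemmas 1 and 2 of \cite{srj}, and we prove it again in the
appendix.

\begin{lemma}\label{lem}
For $t\in[T]$, the error is the finite sum
\begin{equation}\label{delays}
\e_t=\sum_{k\ge0}Q^k\uu_{t-k}.
\end{equation}
Moreover,
\begin{equation}\label{regerr}
\Reg_T=\frac1{nT}\sum_{t,i,j}\E\|H_i\e_{j,t}\|^2
\le\frac h{nT}\sum_{t=1}^T\E\|\e_t\|^2 .
\end{equation}
\end{lemma}

\subsection{The Path-Length Bound}\label{sec:bound}

\begin{theorem}\label{thm}
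Under \eqref{standing}, for every horizon $T\ge1$ and every target sequence, the
update \eqref{update} satisfies
\begin{align*}
\Reg_T\le{}&\frac1n\sum_{i=1}^n\|H_i\|^2\,
\frac{\alpha^2\sum_{j=1}^n\|H_j\|^2W_j}{1-\|Q\|^2}\\
&+\frac1T\sum_{i=1}^n\|H_i\|^2\,\frac{C_T}{(1-\|Q\|)^2}.
\end{align*}
\end{theorem}

Theorem 1 of \cite{srj} is the same inequality with $1-\|Q\|$ in the first
denominator. It follows because $1-\|Q\|^2\ge1-\|Q\|$.

The rest of Section~\ref{sec:main} is commentary and is not used in the proof.
The three remarks below take $n=d=1$.
\begin{itemize}
\item \emph{Both constants are optimal.} Let $H_1=1$, $\alpha\in(0,1]$ and
$\theta_t=ct$, so that $Q=q=1-\alpha$. By Lemma~\ref{lem}, $\Reg_T$ is the
average over $t\in[T]$ of
\[
\E\,\e_t^2=c^2\Big(\sum_{k=0}^{t-1}q^k\Big)^2+\sigma^2\sum_{k=0}^{t-1}q^{2k}.
\]
As $T\to\infty$, it tends to $c^2/(1-q)^2+\sigma^2/(1-q^2)$, which is exactly the
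bound of Theorem~\ref{thm}.

\item \emph{Conditions \eqref{standing} are needed, here and in \cite{srj}.} Let
$H_1=1$ and keep the target fixed. If $q=1$, the bound is undefined. If $q>1$ and
$W_1>0$, it is negative. If $W_1=0$, $\alpha=1/2$ and $\e_0\ne0$, the bound is
zero but the regret is positive.

\item \emph{Scalar orthogonality of the noise is not enough.} In \cite{srj},
independence is summarized by $\E[\w_{i,t}^\top\w_{j,s}]=0$. This identity alone
implies neither version of the bound. Take $T=\alpha=1$, $\theta_t=0$ and
$H_1=(1,0)^\top$, so that $Q=0$. With a uniform random sign $\varepsilon$, let
$\w_{1,0}=\varepsilon(1,1)^\top$ and $\w_{1,1}=\varepsilon(-1,1)^\top$. Then
$\te_{1,1}=\varepsilon$ and $\Reg_1=5-2=3$, while the bound is $2$.
\end{itemize}

\subsection{Choosing the Step Size}
Assumptions \ref{A1} and \ref{A2} serve only to ensure that small steps give
$q<1$. To see that they do, put $L:=(I_n-P)\otimes I_d$, so that
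$Q=I_{nd}-L-\alpha D$. Both $L$ and $D$ are positive semidefinite. By
Assumption~\ref{A2}, $L$ vanishes only on vectors with $n$ equal blocks. By
Assumption~\ref{A1}, $D$ vanishes on no nonzero vector of that form. Hence
$\mu:=\lambda_{\min}(L+D)>0$. Assumption~\ref{A2} also gives
$\lambda_{\min}(P)>-1$, so we may choose
\[
0<\alpha\le\alpha_{\max}:=
\min\Big\{1,\frac{1+\lambda_{\min}(P)}{\mu+\|D\|}\Big\}.
\]
Since $L+\alpha D\succeq\alpha(L+D)$, the eigenvalues of the symmetric matrix $Q$
are at most $1-\alpha\mu$. They are at least
$\lambda_{\min}(P)-\alpha\|D\|\ge-(1-\alpha\mu)$. Thus $q\le1-\alpha\mu$. For
fixed $P$ and $H_1,\dots,H_n$, Theorem~\ref{thm} now gives the rate stated in
\cite{srj}:
\[
\Reg_T=\mathcal O\Big(\alpha\sum_{i=1}^nW_i+\frac{C_T}{T\alpha^2}\Big).
\]

\section{Concluding Remarks}\label{sec:concl}
The regret bound of \cite{srj} follows from expanding one square and summing over
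time before summing over delays. The expansion also explains the form of the
bound. Movement is counted at every pair of delays, which costs $1/(1-q)^2$.
Noise is counted only on the diagonal, which costs $1/(1-q^2)$. The argument
relies on a linear update and on a target that does not react to the noise.
Outside that setting, one-step arguments such as those of \cite{vlaski,cutler}
remain the natural tool.

\section{Appendix: Proofs}\label{sec:proofs}

\noindent\textbf{\emph{Proof of Lemma \ref{lem}.}}
Both claims come from the identity
\begin{equation}\label{resid}
\y_{i,t}-H_i\te_{j,t}=\w_{i,t}-H_i\e_{j,t}.
\end{equation}
Insert it in \eqref{update} and subtract $\theta_t$. As the rows of $P$ sum to
one,
\[
\e_{i,t}=\sum_{j}[P]_{ij}\e_{j,t-1}-\alpha H_i^\top H_i\e_{i,t-1}+\uu_{i,t}.
\]
Thus $\e_t=Q\e_{t-1}+\uu_t$ with $\e_0=0$, which gives \eqref{delays}.

By \eqref{delays}, $\e_{j,t}$ is an affine function of the noise before time $t$,
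so it is uncorrelated with the centered vector $\w_{i,t}$. The mean square of
\eqref{resid} is therefore $W_i+\E\|H_i\e_{j,t}\|^2$. Since
$\ell_t(\theta_t)=\sum_iW_i$ and $\sum_i\|H_ix\|^2\le h\|x\|^2$, we get
\eqref{regerr}.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm}.}}
Since the noise has mean zero, \eqref{input} gives
\[
\sum_{t=1}^T\|\E\uu_t\|^2=nC_T,\qquad
\sum_{t=1}^T\E\|\uu_t\|^2\le nC_T+T\sigma^2 .
\]
Replacing $\uu_t$ by $Q^k\uu_{t-k}$ multiplies either sum by at most $q^{2k}$,
because the delay only drops terms and $\|Q^k\|\le q^k$. Now square
\eqref{delays}:
\[
\sum_{t=1}^T\E\|\e_t\|^2=\sum_{k,l\ge0}\ \sum_{t=1}^T
\E\big\langle Q^k\uu_{t-k},\,Q^l\uu_{t-l}\big\rangle .
\]
If $k=l$, the inner sum is at most $q^{2k}(nC_T+T\sigma^2)$. If $k\ne l$, the two
inputs are uncorrelated and may be replaced by their means. The Cauchy--Schwarz
inequality in $\R^{ndT}$ then bounds the inner sum by
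$q^k\sqrt{nC_T}\cdot q^l\sqrt{nC_T}$. Hence
\begin{align*}
\sum_{t=1}^T\E\|\e_t\|^2
&\le nC_T\sum_{k,l\ge0}q^{k+l}+T\sigma^2\sum_{k\ge0}q^{2k}\\
&=\frac{nC_T}{(1-q)^2}+\frac{T\sigma^2}{1-q^2}.
\end{align*}
Multiply by $h/(nT)$ and apply \eqref{regerr}.\hfill$\blacksquare$

\end{document}
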